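# A short proof of asymptotic efficiency for pointwise drift estimation in ergodic diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sharp minimax bounds of Brua (2008) for estimating the drift of an ergodic diffusion at a point under absolute error loss. The only ergodic input is one moment inequality, proved here from Itô's formula. The upper bound is obtained for Brua's estimator under his assumptions. The lower bound needs a correction: as printed, with the weak Hölder condition imposed at every scale, it is false for small Hölder constants. We prove it when the condition is imposed at the bandwidth, which is the class Brua's argument addresses, and even when it is imposed at all smaller scales too. For the printed class and a sufficiently smooth centre, we find the true order of the minimax risk.

*Key words:* Asymptotic efficiency; Drift; Ergodic diffusion; Weak Hölder class; Ziv–Zakai inequality

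## 1 Introduction

Suppose that we observe a path of the ergodic diffusion

$$dX_t=S(X_t)\,dt+dW_t,\qquad 0\le t\le T, \tag{1}$$

where $W$ is a standard Brownian motion, and that we wish to estimate $S(x_0)$ at a given point $x_0$.

Galtchouk and Pergamenshchikov (2006) found the exact asymptotic minimax risk for the absolute error over shrinking weak Hölder neighborhoods, together with a sequential kernel estimator attaining it. Brua (2008, Theorems 3.1 and 3.7) stated the corresponding bounds for neighborhoods of fixed diameter. His lower bound uses a likelihood expansion from the 2006 paper, a truncation of the loss, uniform integrability and Anderson's lemma. His upper bound imports four further lemmas and an exponential inequality from the same paper. Galtchouk and Pergamenshchikov (2015) treated discrete observations. They reduce the lower bound to their 2006 theorem, and base the upper bound on a concentration inequality and uniform geometric ergodicity.

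We replace all the imported lemmas by a single moment inequality for occupation times. The upper bound then follows from the error decomposition used by Brua, evaluated on one event of high probability. For the lower bound we write the risk as an integral of error probabilities of two-point tests. Only a bounded function of the likelihood ratio appears, so Fatou's lemma gives the sharp constant directly. We quote only Itô's formula, the Burkholder–Davis–Gundy inequality, and the theorems of Girsanov and of Dambis, Dubins and Schwarz.

Neither of the two devices is new. The moment inequality comes from the classical martingale approximation through the Poisson equation; see Kutoyants (2004) and Aeckerle-Willems and Strauch (2018). The integrated testing bound is the inequality of Ziv and Zakai (1969), in the form due to Bellini and Tartara (1974) and Chazan, Zakai and Ziv (1975). Tsang (2023) treats it for general losses, and Jeong, Dytso and Cardone (2023) prove its low-noise sharpness for quadratic loss in Gaussian channels.

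One statement has to be corrected. Brua's class is printed with the weak Hölder condition at all scales, and for that class his Theorem 3.1 fails when the Hölder constant is small. The perturbations in his proof satisfy the condition at the bandwidth, which is also how Galtchouk and Pergamenshchikov (2015, Section 2) define the class. We prove the lower bound for this class and for a smaller one, and the upper bound under either reading.

Section 2 introduces the classes and the risk. Section 3 contains the estimator and the results, which are proved in Section 4.

## 2 Statement of the problem

Fix $x_0\in\mathbb R$, $0<B<M<L$ and $\beta=1+\alpha$ with $0<\alpha<1$. Put

$$h_T=T^{-1/(2\beta+1)},\qquad \varphi_T=T^{\beta/(2\beta+1)}=h_T^{-\beta}=\sqrt{Th_T}.$$

The initial value $X_0$ is independent of $W$. Its law does not depend on $S$ and has moments of all orders; for instance, $X_0$ may be constant. Remark 4.1 covers the stationary start. Throughout, $\xi\sim\mathcal N(0,1)$.

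The centre $S_0$ of the neighborhood belongs to

$$\Sigma_{L,M}=\Big\{f:\ |f(0)|\le L,\ \ -L\le \frac{f(x)-f(y)}{x-y}\le -M\ \text{ for all }x\ne y\Big\}.$$

Write $\Omega_r(f)=\int_{-1}^1\big(f(x_0+rz)-f(x_0)\big)\,dz$. For $0\le\delta<1$ and a set of scales $J\subset(0,\infty)$, let $\mathcal U_\delta(J)$ be the set of functions $S_0+D$ such that $D$ is differentiable and

$$\sup_x\big(|D(x)|+|\dot D(x)|\big)\le B,\qquad |\Omega_r(D)|\le\delta r^\beta\quad\text{for all }r\in J.$$

Enlarging $J$ shrinks the class. The condition of Galtchouk and Pergamenshchikov corresponds to $J=\{h_T\}$, and the one printed by Brua to $J=(0,\infty)$.

All these classes lie in $\Sigma:=\Sigma_{L',M'}$, where $L'=L+B$ and $M'=M-B$. For $S\in\Sigma$ the invariant density $q_S(x)$ is proportional to $\exp(2\int_0^xS)$, and

$$-2L'|x|-L'x^2\le 2\int_0^xS\le 2L'|x|-M'x^2 .$$

Let $R=\max\{|x_0|+1,(L'+1)/M'\}$. Since $\dot q_S=2Sq_S$, we get, uniformly in $S\in\Sigma$,

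$$C^{-1}\le q_S\le C\ \text{ and }\ |\dot q_S|\le C\ \text{ on }[-R,R],\qquad S(x)\operatorname{sgn}x\le-1\ \text{ for }|x|\ge R. \tag{2}$$

Here and below, $C$ and $C_p$ denote constants that depend on neither $S$ nor $T$. We set $q^*=\sup_{S\in\Sigma}q_S(x_0)$.

The risk of an estimator $\tilde S_T$ of $S(x_0)$ is

$$\mathcal R_\delta(\tilde S_T,J)=\sup_{S\in\mathcal U_\delta(J)}\sqrt{2q_S(x_0)}\;\varphi_T\,\mathbb E_S|\tilde S_T-S(x_0)|.$$

## 3 Main results

We start with the lower bound.

**Theorem 3.1** *Let $S_0\in\Sigma_{L,M}$, $0\le\delta<1$ and $J_T\subset(0,h_T]$. Then*

$$\liminf_{T\to\infty}\ \inf_{\tilde S_T}\mathcal R_\delta(\tilde S_T,J_T)\ge\mathbb E|\xi|,$$

*where $\tilde S_T$ ranges over all estimators.*

Next we recall the sequential procedure. We allow the bandwidth $h=Kh_T$ with a fixed $K\ge1$; Brua's estimator is the case $K=1$. Choose $\gamma$ with $\alpha/(2\beta+1)<\gamma<1/2$ and a positive $l=l_T=o(T^{-1/2})$. Put

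$$t_0=T^{2\gamma},\qquad \varepsilon=h_T^\alpha/\ln T,\qquad \chi=\mathbb I_{[x_0-h,\,x_0+h]}.$$

The observations up to time $t_0$ determine a level $H$:

$$\hat q=\frac1{2lt_0}\int_0^{t_0}\mathbb I_{\{|X_t-x_0|\le l\}}\,dt,\qquad \tilde q=\max\big(\hat q,(\ln T)^{-1/2}\big),\qquad H=(T-t_0)h\,(2\tilde q-\varepsilon).$$

The stopping time and the estimator are

$$\tau=\inf\Big\{t\ge t_0:\int_{t_0}^t\chi(X_s)\,ds\ge H\Big\},\qquad S^*_{T,K}=\frac{\mathbb I_{\{\tau\le T\}}}{H}\int_{t_0}^{\tau}\chi(X_t)\,dX_t .$$

Both bounds rest on the following lemma, in which $\|\cdot\|_p$ is the norm of $L^p(\mathbb P_S)$.

**Lemma 3.2** *Let $p\ge2$. There is a constant $C_p$ such that*

$$\Big\|\int_s^tf(X_v)\,dv-(t-s)\,q_S(x_0)\int_{\mathbb R}f\Big\|_p\le C_p\big(\sqrt t+rt\big)\int_{\mathbb R}|f|$$

*for all $S\in\Sigma$, $t\ge1$, $0\le s\le t$, $0<r\le1$, and all bounded Borel functions $f$ vanishing outside $[x_0-r,x_0+r]$.*

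For the upper bound we assume that the centre satisfies

$$\Omega_r(S_0)=o(r^\beta)\quad\text{as }r\to0. \tag{3}$$

This is condition (2.5) of Galtchouk and Pergamenshchikov (2015). It follows from Brua's "zero-constant" Hölder condition $\dot S_0(x_0+y)-\dot S_0(x_0)=o(|y|^\alpha)$. Indeed, that condition gives $S_0(x_0+y)-S_0(x_0)=\dot S_0(x_0)y+o(|y|^\beta)$, and the linear term contributes nothing to $\Omega_r$.

**Theorem 3.3** *Let $S_0\in\Sigma_{L,M}$ satisfy (3). Let $0\le\delta<1$ and $K\ge1$, and suppose that $Kh_T\in J_T$. Then*

$$\limsup_{T\to\infty}\mathcal R_\delta(S^*_{T,K},J_T)\le\frac{\mathbb E|\xi|}{\sqrt K}+\sqrt{q^*/2}\;\delta K^\beta .$$

*In particular, if $h_T\in J_T$, then*

$$\limsup_{\delta\to0}\ \limsup_{T\to\infty}\mathcal R_\delta(S^*_{T,1},J_T)\le\mathbb E|\xi|.$$

The last assertion is Brua's Theorem 3.7, under either reading of his class. Together, the two theorems show that under (3) the estimator $S^*_{T,1}$ is asymptotically efficient, as $T\to\infty$ and then $\delta\to0$, whenever $h_T\in J_T\subset(0,h_T]$.

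The range of scales in Theorem 3.1 cannot be extended to $(0,Kh_T]$ for any fixed $K>1$, because the bound in Theorem 3.3 is then smaller than $\mathbb E|\xi|$ for small $\delta$. When all scales are constrained, the rate $\varphi_T$ remains optimal but the constant vanishes with $\delta$.

**Corollary 3.4** *Let $S_0\in\Sigma_{L,M}$ satisfy (3), for example $S_0(x)=-Mx$. There are constants $c_1,c_2>0$ such that, for every $0<\delta<1$ and $J=(0,\infty)$,*

$$c_1\delta^{1/(2\beta+1)}\le\liminf_{T\to\infty}\inf_{\tilde S_T}\mathcal R_\delta(\tilde S_T,J)\le\limsup_{T\to\infty}\inf_{\tilde S_T}\mathcal R_\delta(\tilde S_T,J)\le c_2\delta^{1/(2\beta+1)}.$$

**Remark 3.5** The corollary disproves the literal form of Brua's Theorem 3.1. In his notation, the perturbations $uD_\nu$ satisfy $\Omega_{h_T}(uD_\nu)=0$ but $\Omega_{2h_T}(uD_\nu)=-uh_T^\beta$. They can therefore belong to the printed class only if $|u|\le2^\beta\delta$, whereas his proof needs arbitrarily large $|u|$.

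## 4 Proofs

### 4.1 Proof of lemma 3.2

Let $m=\int fq_S$. By (2), $|m-q_S(x_0)\int f|\le Cr\int|f|$. So it suffices to prove

$$\Big\|\int_s^t\big(f(X_v)-m\big)\,dv\Big\|_p\le C_p\sqrt t\int|f|. \tag{4}$$

Define

$$g(x)=\frac2{q_S(x)}\int_{-\infty}^x(f-m)\,q_S=-\frac2{q_S(x)}\int_x^{\infty}(f-m)\,q_S .$$

On $[-R,R]$ we have $|g|\le C\int|f|$ by (2). For $y\ge x>R$ we have $f(y)=0$ and $q_S(y)/q_S(x)\le e^{-2(y-x)}$, so $|g(x)|\le|m|$. The case $x<-R$ is symmetric. Hence $|g|\le C\int|f|$ on $\mathbb R$.

The function $g$ is locally Lipschitz, and $\frac12\dot g+Sg=f-m$ almost everywhere. Itô's formula holds for functions with a locally Lipschitz derivative (Revuz and Yor, 1999, Section VI.1). Applied to a primitive of $g$, it gives

$$\int_s^t\big(f(X_v)-m\big)\,dv=\int_{X_s}^{X_t}g(x)\,dx-\int_s^tg(X_v)\,dW_v .$$

By the Burkholder–Davis–Gundy inequality, the last term has norm at most $C_p\sqrt t\,\sup|g|$.

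For the other term, let $v\le t$ with $|X_v|>R$. Since the last visit of $X$ to $[-R,R]$, or since time $0$ if there was no visit, the drift has pointed towards the origin. Therefore

$$\max_{[0,t]}|X|\le R+|X_0|+2\max_{[0,t]}|W|.$$

The right side has norm at most $C_p\sqrt t$, and (4) follows. $\square$

We shall use the Dambis–Dubins–Schwarz theorem in the following form (Revuz and Yor, 1999, Theorem V.1.6). A continuous local martingale $N$ that starts from $0$ and has $\langle N\rangle_\infty=\infty$ can be written as $N_t=w(\langle N\rangle_t)$, where $w$ is a Brownian motion independent of the initial $\sigma$-field. The condition on $\langle N\rangle_\infty$ holds in both applications below: by (4), $\int_0^\infty f(X_t)\,dt=\infty$ almost surely whenever $f\ge0$ and $\int f>0$.

### 4.2 Proof of theorem 3.1

**A parametric family.** Fix $b>0$, $0<\eta<1$ and a smooth function $V$ with $\mathbb I_{[-1,1]}\le V\le\mathbb I_{[-1-\eta,1+\eta]}$. Let $h=Kh_T$. The theorem needs only $K=1$; other values will serve for Corollary 3.4. Put

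$$D(x)=\varphi_T^{-1}V\Big(\frac{x-x_0}h\Big),\qquad S_u=S_0+uD,\qquad |u|\le b.$$

We have $\sup(|uD|+|u\dot D|)=O(h_T^\alpha)$, which is at most $B$ for large $T$. Moreover,

$$\Omega_r(uD)=0\ \text{ for }r\le h,\qquad |\Omega_r(uD)|\le2bh_T^\beta\ \text{ for }r>h. \tag{5}$$

Since $\int D\to0$, the formula for the invariant density shows that $q_{S_u}/q_{S_0}\to1$, uniformly on $\mathbb R$ and in $|u|\le b$. Write $q_0=q_{S_0}(x_0)$, and let $\mathbb P_u$ be the law of the observed path under $S_u$.

**Reduction to tests.** Given an estimator $\tilde S_T$, set $\hat u=\varphi_T(\tilde S_T-S_0(x_0))$. Then

$$\varphi_T\mathbb E_u|\tilde S_T-S_u(x_0)|=\mathbb E_u|\hat u-u|=\int_0^\infty\big[\mathbb P_u(\hat u>u+t)+\mathbb P_u(\hat u\le u-t)\big]\,dt .$$

Average over $u\in[-b,b]$. Substitute $v=u+t$ in the first term and $v=u-t$ in the second, and keep only the range $|v|\le b-t$. With $\rho=d\mathbb P_{v+t}/d\mathbb P_{v-t}$, we obtain

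$$\begin{aligned}\sup_{|u|\le b}\mathbb E_u|\hat u-u|&\ge\frac1{2b}\int_0^b\!\int_{|v|\le b-t}\big[\mathbb P_{v-t}(\hat u>v)+\mathbb P_{v+t}(\hat u\le v)\big]\,dv\,dt\\&\ge\frac1{2b}\int_0^b\!\int_{|v|\le b-t}\mathbb E_{v-t}\min(1,\rho)\,dv\,dt .\end{aligned}\tag{6}$$

The last expression does not involve the estimator.

**Passage to the limit.** Fix $t$ and $v$. By Girsanov's theorem, under $\mathbb P_{v-t}$,

$$\rho=\exp(2t\Delta-2t^2I),\qquad \Delta=\int_0^TD(X_s)\,dW_s,\qquad I=\int_0^TD^2(X_s)\,ds .$$

Since $T\int D^2=K\int V^2$, Lemma 3.2 with $f=D^2$ and $r=2h$ shows that $I\to\sigma^2:=Kq_0\int V^2$ in probability. Write $\Delta=w(I)$ for a Brownian motion $w$. Then $\Delta-w(\sigma^2)\to0$ in probability, so $(\Delta,I)$ converges in law to $(\sigma\xi,\sigma^2)$. As $\min(1,\rho)$ is a bounded continuous function of $(\Delta,I)$,

$$\mathbb E_{v-t}\min(1,\rho)\to\mathbb E\min\big(1,e^{2t\sigma\xi-2t^2\sigma^2}\big)=\mathbb P(\xi>t\sigma)+\mathbb P(\xi+2t\sigma\le t\sigma)=\mathbb P(|\xi|>t\sigma).$$

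Apply Fatou's lemma in (6), and then let $\eta\to0$, so that $\sigma^2\to2Kq_0$. Whenever (5) ensures that $|\Omega_r(uD)|\le\delta r^\beta$ for all $r\in J_T$, we conclude that

$$\liminf_{T\to\infty}\inf_{\tilde S_T}\mathcal R_\delta(\tilde S_T,J_T)\ge\sqrt{2q_0}\int_0^b\Big(1-\frac tb\Big)\,\mathbb P\big(|\xi|>t\sqrt{2Kq_0}\big)\,dt. \tag{7}$$

If $J_T\subset(0,h_T]$, this applies with $K=1$ and every $b$. As $b\to\infty$, the right side increases to $\int_0^\infty\mathbb P(|\xi|>s)\,ds=\mathbb E|\xi|$. $\square$

### 4.3 Proof of theorem 3.3

Throughout, $T$ is large and all estimates are uniform in $S\in\mathcal U_\delta(J_T)$. Put $q=q_S(x_0)$, $n=(T-t_0)h$ and $f=(S-S(x_0))\chi$. Then $n\sim Th$, $|f|\le Ch\chi$ and $\int f=h\,\Omega_h(S)$. Let

$$A=\int_{t_0}^T\chi(X_t)\,dt,\qquad F=\int_{t_0}^Tf(X_t)\,dt .$$

Apply Lemma 3.2 to $\mathbb I_{[x_0-l,x_0+l]}$, to $\chi$ and to $f$. Since $l\le T^{-1/2}\le h$, we get

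$$\|\hat q-q\|_p\le C_pT^{-\gamma},\qquad \|A/n-2q\|_p\le C_ph,\qquad \|F/n-q\,\Omega_h(S)\|_2\le Ch^2. \tag{8}$$

The level $H$ is known at time $t_0$, and $H\ge n(\ln T)^{-1/2}\ge1$. By the Dambis–Dubins–Schwarz theorem applied from time $t_0$, the variable

$$\zeta=H^{-1/2}\int_{t_0}^\tau\chi(X_t)\,dW_t=H^{-1/2}w(H)$$

is standard Gaussian. On $\{\tau\le T\}$, equation (1) gives

$$S^*_{T,K}-S(x_0)=\frac1H\int_{t_0}^\tau f(X_t)\,dt+\frac\zeta{\sqrt H}. \tag{9}$$

We split the risk according to the event

$$\Gamma=\big\{|\hat q-q|\le\varepsilon/4,\ \ |A/n-2q|\le\varepsilon/2\big\}.$$

**Outside $\Gamma$.** Because $\gamma>\alpha/(2\beta+1)$ and $\alpha<1$, both $T^{-\gamma}/\varepsilon$ and $h/\varepsilon$ are $O(T^{-c})$ for some $c>0$. Markov's inequality and (8), with $p$ large, give $\mathbb P_S(\Gamma^c)\le C/T$.

We also have $|S^*_{T,K}-S(x_0)|\le C+|\zeta|$. This follows from (9) when $\tau\le T$, and from $S^*_{T,K}=0$ otherwise. By the Cauchy–Schwarz inequality,

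$$\mathbb E_S|S^*_{T,K}-S(x_0)|\,\mathbb I_{\Gamma^c}\le CT^{-1/2}=o(\varphi_T^{-1}). \tag{10}$$

**On $\Gamma$.** Here $\tilde q=\hat q$, by (2). Therefore

$$2q-\tfrac32\varepsilon\le H/n\le2q-\tfrac12\varepsilon\le A/n\le2q+\tfrac12\varepsilon .$$

In particular $\tau\le T$, and $\int_\tau^T|f(X_t)|\,dt\le Ch(A-H)\le Ch\varepsilon n$. So (9) yields

$$|S^*_{T,K}-S(x_0)|\,\mathbb I_\Gamma\le\frac{|F|/n+Ch\varepsilon}{2q-2\varepsilon}+\frac{|\zeta|}{\sqrt{n(2q-2\varepsilon)}}. \tag{11}$$

Since $h\in J_T$, condition (3) gives $|\Omega_h(S)|\le(\delta+o(1))h^\beta$. Both $h^2$ and $h\varepsilon$ are $o(h^\beta)$. By (8), the first numerator in (11) therefore has expectation at most $(q\delta+o(1))h^\beta$.

Finally, $\varphi_Th^\beta=K^\beta$ and $\varphi_T/\sqrt n\to K^{-1/2}$. Adding (10) to the expectation of (11), we obtain

$$\sqrt{2q}\,\varphi_T\,\mathbb E_S|S^*_{T,K}-S(x_0)|\le\sqrt{q/2}\;\delta K^\beta+\frac{\mathbb E|\xi|}{\sqrt K}+o(1).$$

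Taking the supremum over $S$ proves the theorem. $\square$

### 4.4 Proof of corollary 3.4

Take $K=\delta^{-2/(2\beta+1)}$, so that $\delta K^\beta=K^{-1/2}=\delta^{1/(2\beta+1)}$. Theorem 3.3 gives the upper bound with $c_2=\mathbb E|\xi|+\sqrt{q^*/2}$.

For the lower bound take $b=\delta K^\beta/2$. For $r>Kh_T$ we have $2bh_T^\beta\le\delta r^\beta$, so (5) shows that (7) applies with $J_T=(0,\infty)$. For $t\le b$ we have $t\sqrt{2Kq_0}\le\sqrt{q_0/2}$. The right side of (7) is thus at least

$$\tfrac14\sqrt{2q_0}\;\mathbb P\big(|\xi|>\sqrt{q_0/2}\big)\,\delta^{1/(2\beta+1)}.\qquad\square$$

**Remark 4.1** All the results also hold when $X_0$ has density $q_S$. The moments of $X_0$ are then bounded uniformly over $\Sigma$, so Lemma 3.2 is unchanged. In Section 4.2, $\rho$ acquires the factor $q_{S_{v+t}}(X_0)/q_{S_{v-t}}(X_0)$, which tends to $1$ uniformly.
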